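# The Exact Order of the Error of Federated SARSA with Local Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the worst-case long-run mean squared error of Federated SARSA (FedSARSA) with linear function approximation, heterogeneous agents and small step sizes. Our upper bound strengthens the main theorem of Mangold, Berthier and Moulines (2025). It has no error floor when trajectories continue from one round to the next, and it allows any number of local steps. Both of its bias terms are smaller, by up to a factor of the inverse contraction constant, and both vanish with a single local step. Lower bounds show that each remaining error term is necessary. We also find the number of rounds that FedSARSA with local steps needs, up to a logarithm. This number is proportional to $1/\epsilon$ for the best deterministic schedule, whereas a server step size brings it down to $O(\log(1/\epsilon))$ and keeps the linear speed-up.

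## 1 Introduction

In federated reinforcement learning, several agents learn a common policy while each keeps its own trajectory. To save communication, they take several local steps between two averaging rounds. These steps create bias, because environments differ and consecutive samples are correlated. On-policy methods add a further difficulty: every change of the shared policy affects all the trajectories, so the agents are not independent.

The best guarantee we know for FedSARSA is Theorem 5.5 of Mangold, Berthier and Moulines (2025), hereafter MBM. Consider $N$ agents, $T$ rounds of $H$ local steps, step size $\eta$, mixing time $\tau$ and contraction constant $a$. If $H\ge\tau$ and $(1+\gamma)\eta H\le1/5$, they bound the mean squared error, up to a constant, by
$$
\Big(1-\frac{\eta aH}{8}\Big)^T\|\theta_0-\theta_\star\|^2+\frac{\eta\tau G^2}{Na}+\frac{\eta^2(H-1)^2\zeta^2\zeta_A^2}{a^2}+\frac{\eta^2\tau^2G^2}{a^2}+\frac{\tau^2G^2}{H^2a^2}. \tag{1}
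$$
Here $G$ bounds the updates, and $\zeta,\zeta_A$ measure heterogeneity. The last term is dropped only if every round starts at stationarity. It does not decrease with $\eta$, and for $H\ge2$ its sum with the third term is at least $\eta\tau G\zeta\zeta_A/a^2$, whatever $N$ is. On continuing heterogeneous trajectories, (1) therefore gives no speed-up beyond $N\approx aG/(\zeta\zeta_A)$.

For the same algorithm, we replace the last four terms of (1) by
$$
\frac{\eta\tau\sigma^2}{Na}+\frac{\eta^2(H-1)^2\zeta^2\min(a,\zeta_A^2)}{a^2}+\mathbf 1_{H>1}\,\frac{\eta^2\sigma^2\big(1+a\min(\tau,H)^2\big)}{a^2}, \tag{2}
$$
where $\sigma\le G$ under their assumptions. Our contributions are as follows.

1. We prove (2) for arbitrary initial states, with no discarded samples and for every $H\ge1$ (Theorem 5.2). The result implies (1).
2. The proof rests on an exact change of variables that turns the Markovian noise of a round into a martingale (Claim 1). We estimate the resulting biases in the dual norm of the temporal-difference (TD) energy, which gives the gains in $a$.
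3. We show that (2) cannot be improved when $\eta\tau\lesssim a$ and $\eta H\le1$ (Theorem 6.1). This range covers the one in which (1) is informative.
4. MBM ask whether their $O(1/\epsilon)$ rounds can be reduced to $O(\log(1/\epsilon))$. No deterministic schedule of FedSARSA with local steps achieves this (Theorem 6.2), but a server step size does (Corollary 5.3).

Section 2 reviews earlier work and Section 3 describes the setting. Section 4 treats one round of one agent, Section 5 gives the federated rate, and Section 6 gives the lower bounds. Proofs are in the appendix.

**Notations.** Norms are Euclidean or operator norms. Total variation (TV) takes values in $[0,1]$, and $\operatorname{avg}_c=N^{-1}\sum_{c=1}^N$. We write $x\lesssim y$ for $x\le Cy$, where $C$ is universal and may change from line to line. The universal constant $c_0\le10^{-4}$ is chosen small enough, and the constants $C$ do not depend on it.

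## 2 Related Work

**SARSA and stochastic approximation.** *(Convergence.)* SARSA is due to Rummery and Niranjan (1994). With linear features and a slowly varying policy map, its convergence was studied by Perkins and Precup (2002) and Melo et al. (2008). Zou et al. (2019) gave finite-time rates.

*(Markovian bias.)* Markovian noise is known to cause a bias of order $\eta$ (Huo et al., 2022; Allmeier and Gast, 2024). We determine its worst-case size for FedSARSA in terms of $a$, $\tau$ and $H$.

*(Techniques.)* Poisson equations and perturbed Lyapunov functions are classical (Benveniste et al., 1990; Kushner and Yin, 2003). Our change of variables is an exact finite-horizon version of them, in the spirit of the decoupling transformation of Chang (1972). Energy inequalities for TD appear in Bhandari et al. (2018) and Liu and Olshevsky (2021).

**Federated reinforcement learning.** Khodadadian et al. (2022) proved linear speed-up under Markovian sampling with a fixed behavior policy. Zhang et al. (2024) handle continuing on-policy trajectories, but their bound contains a heterogeneity term that does not vanish. MBM identified the limit point and proved (1). We take their algorithm, their limit point and their round-by-round viewpoint.

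Control variates remove client drift in Mangold et al. (2024) and Zhu et al. (2025). There the sampling law does not depend on the iterates, which excludes SARSA. Later work on federated linear stochastic approximation studies inference (Levin et al., 2026) and personalization (Labbi et al., 2026). Salgia and Chi (2024) give communication lower bounds for federated Q-learning.

**Federated optimization.** Each branch of the minimum in (2) has a counterpart for Local SGD with independent noise (Koloskova et al., 2020; Patel et al., 2024). Our heterogeneous hard instance is inspired by quadratic lower bounds in that literature (Woodworth et al., 2020; Glasgow et al., 2022; see also Patel et al., 2026). Server step sizes are a standard device there (Karimireddy et al., 2020).

## 3 Background on Federated SARSA

**Federated reinforcement learning.** The agents share a state space, a finite action set $\mathcal A$, a discount factor $\gamma\in[0,1)$ and a feature map $\phi$ with values in $\mathbb R^d$. Agent $c$ has its own transition kernel and its own reward $r^c\in[0,1]$. Policies are of softmax form, $\pi_\theta(\cdot|s)\propto\exp(\beta\phi(s,\cdot)^\top\theta)$ with $\beta\ge0$. We write $P_{c,\theta}$ for the state kernel of agent $c$ under $\pi_\theta$. For two consecutive state-action pairs $z=(\xi,\xi')$, let
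$$
\mathbf A(z)=\phi(\xi)\big(\gamma\phi(\xi')-\phi(\xi)\big)^\top,\qquad \mathbf b^c(z)=\phi(\xi)r^c(\xi).
$$

**Federated SARSA.** In round $t$, agent $c$ starts from its current state $S^c_t$, draws a fresh action and follows $\pi_{\theta_t}$. It observes pairs $\xi_0,\dots,\xi_H$, sets $Z_h=(\xi_h,\xi_{h+1})$ and computes
$$
\theta^c_{t,0}=\theta_t,\qquad \theta^c_{t,h+1}=\theta^c_{t,h}+\eta\big(\mathbf A(Z_h)\theta^c_{t,h}+\mathbf b^c(Z_h)\big).
$$
The state in $\xi_H$ becomes $S^c_{t+1}$. The server then projects on a closed convex set $\mathcal W$:
$$
\theta_{t+1}=\Pi_{\mathcal W}(\bar\theta_{t+1}),\qquad\bar\theta_{t+1}=\theta_t+\alpha\big(\operatorname{avg}_c\theta^c_{t,H}-\theta_t\big).
$$
**FedSARSA is the case $\alpha=1$.** We use $\alpha>1$ only to obtain Corollary 5.3(b).

Let $\mathbb E_t$ denote expectation given the history at the start of round $t$. Given this history, the agents' trajectories in round $t$ are independent. The parameter $\theta_0$ is deterministic and the initial states are arbitrary.

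**Assumptions.** The target $\theta_\star$ solves $\operatorname{avg}_c(A_c\theta_\star+b_c)=0$. Here $A_c$ and $b_c$ are the means of $\mathbf A$ and $\mathbf b^c$ under $\nu_c$, the stationary law of $Z_h$ for agent $c$ and policy $\pi_{\theta_\star}$. We write $P_c=P_{c,\theta_\star}$, with invariant law $\mu_c$, and $C_A=1+\gamma$.

- **A1.** $\|\phi\|\le1$.
- **A2.** There is $a>0$ such that $\mathcal E_c(u):=-\langle u,A_cu\rangle\ge a\|u\|^2$ for all $u$ and $c$.
- **A3.** $\theta_0,\theta_\star\in\mathcal W$. We set $R=C_A\sup_{\theta\in\mathcal W}\|\theta-\theta_\star\|$.
- **A4.** For an integer $\tau\ge1$ and all $c,j,s,s'$, we have $\|P_c^j(s,\cdot)-P_c^j(s',\cdot)\|_{\rm TV}\le\delta_j:=4^{-\lfloor j/\tau\rfloor}$.

A1 and A2 force $a\le C_A\le2$. Put $\bar A=\operatorname{avg}_cA_c$ and $g_c=A_c\theta_\star+b_c$, so that $\operatorname{avg}_cg_c=0$. The noiseless local drift from $\theta_\star$ is $\Delta^c_h=\eta\sum_{j<h}(I+\eta A_c)^jg_c$. Let $\zeta,\zeta_A,\sigma$ be any numbers such that, for all $c$, $z$ and $h<H$,
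$$
\|g_c\|\le\zeta,\qquad\|A_c-\bar A\|\le\zeta_A,\qquad\|\mathbf A(z)(\theta_\star+\Delta_h^c)+\mathbf b^c(z)\|\le\sigma. \tag{3}
$$

- **A5.** Either $\beta=0$, or $80\beta\tau(R+2\sigma)\le a$.

MBM assume A1–A4, with mixing for every policy, and their heterogeneity constants are valid choices of $\zeta$ and $\zeta_A$. They also assume that $\mathcal W$ lies in the centered ball of radius $C_{\rm proj}$, and that $80\beta\tau|\mathcal A|G\le a$ with $G=C_A(4C_{\rm proj}+1)+1$.

**Proposition 3.1.** *Under the assumptions of MBM, there is $\sigma\le G$ such that (3) and A5 hold whenever $\eta\le1$ and $\eta(H-1)\le1/2$. If the local TD solutions $\vartheta_c=-A_c^{-1}b_c$ have norm at most $C_{\rm proj}$, the same holds for all $\eta\le1$ and all $H$.*

The proof is in Appendix B. Our condition on the step sizes is
$$
\alpha\ge1,\qquad\alpha\eta\tau\le c_0a,\qquad\text{and either }\alpha=1\text{ or }\alpha\eta H\le1/24. \tag{S}
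$$
We use the shorthands
$$
\tau_H=\min(\tau,H),\quad\lambda=\alpha\eta\tau,\quad\lambda_H=\alpha\eta\tau_H,\quad\rho=\alpha\big(1-(1-\eta a)^H\big),\quad\ell=\rho/a,\quad q=1-0.9\eta a,
$$
and $K(x)=C_A\|x\|+2\sigma$. The variance and bias levels are
$$
\mathcal V=\frac{\alpha\eta\tau\sigma^2}{Na},\qquad
\mathcal B^2=\frac{\eta^2(H-1)^2\zeta^2\min(a,\zeta_A^2)}{a^2}+\mathbf 1_{H>1}\frac{\eta^2\sigma^2(1+a\tau_H^2)}{a^2}.
$$

## 4 Single-Agent SARSA over One Round

Fix an agent $c$ and a round $t$. Let $e=\theta_t-\theta_\star$ and $x_h=\theta^c_{t,h}-\theta_\star-\Delta_h^c$. Then $x_0=e$ and
$$
x_{h+1}=x_h+\eta\big(\mathbf A(Z_h)x_h+\varepsilon_h(Z_h)\big),\qquad
\varepsilon_h(z)=(\mathbf A(z)-A_c)(\theta_\star+\Delta^c_h)+\mathbf b^c(z)-b_c .
$$
The function $\varepsilon_h$ is $\nu_c$-centered and bounded by $2\sigma$. The law of $Z_h$ given the past is determined by the policy and by $\omega_h$, where $\omega_0=S^c_t$ and $\omega_h=\xi_h$ for $h\ge1$. We remove the dependence on $\omega_h$ by a small correction of $x_h$.

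**Claim 1.** *Assume A1–A5 and (S). There are deterministic matrices $\Gamma_h$, vectors $m_h$ and maps $v_h(\omega,x)$, affine in $x$ with $v_H=0$, such that $y_h=x_h+v_h(\omega_h,x_h)$ satisfies*
$$
y_{h+1}=\Gamma_hy_h+\eta m_h+\eta p_h+M_{h+1}. \tag{4}
$$
*The $M_{h+1}$ are martingale increments, and $p_h=0$ if $\pi_{\theta_t}=\pi_{\theta_\star}$. With $\Gamma_{h:H}=\Gamma_{H-1}\cdots\Gamma_h$ and $\Gamma_{H:H}=I$, it follows that*
$$
x_H=\Gamma_{0:H}\big(e+v_0(S_t^c,e)\big)+\sum_{h<H}\Gamma_{h+1:H}\big(\eta m_h+\eta p_h+M_{h+1}\big).
$$

This identity separates the starting state ($v_0$), the Markovian bias ($m_h$), the policy error ($p_h$) and the noise ($M_{h+1}$). We measure biases in the dual norm $\|f\|_*=\sup_{u\ne0}\langle u,f\rangle/\sqrt{\mathcal E_c(u)}$.

**Lemma 4.1.** *Assume A1–A5 and (S). For $h<H$:*

- *(a) $\Gamma_h=I+\eta(A_c+E_h)$ with $\|E_h\|\le20\eta\tau_H$, and $\|\Gamma_h\|\le q$.*
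- *(b) $\|v_h(\omega,x)\|\le5\eta\tau_HK(x)$, and $v_0(\cdot,x)$ is $\mu_c$-centered.*
- *(c) $\|m_h\|\le20\eta\tau_H\sigma$ and $\|m_h\|_*\lesssim\mathbf 1_{H>1}\,\eta\sigma(\tau_H+a^{-1/2})$.*
- *(d) $\mathbb E_t\|p_h\|^2\le(0.18\,a\|e\|)^2$ and $\mathbb E_t\|\sum_{j<H}\Gamma_{j+1:H}M_{j+1}\|^2\lesssim\eta^2\tau_HK(e)^2\sum_{j<H}q^j$.*

Both statements are proved in Appendix C. The Euclidean bound in (c) would only give $\|m_h\|_*\lesssim\eta\sigma\tau_H/\sqrt a$. The TD structure turns this product into a sum.

## 5 Convergence of FedSARSA

**Error decomposition.** Let $e_t=\theta_t-\theta_\star$ and $\mathbf S_t=(S_t^c)_c$. Averaging Claim 1 over the agents gives the following identity.

**Claim 2.** *We have $\bar\theta_{t+1}-\theta_\star=\Phi(e_t)+\Xi(\mathbf S_t,e_t)+\bar M_t+\bar p_t$, where*
$$
\begin{aligned}
\Phi(e)&=e+\alpha\operatorname{avg}_c\Big(\Gamma^c_{0:H}e+\eta\sum_{h<H}\Gamma^c_{h+1:H}m_h^c+\Delta^c_H-e\Big),\\
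\Xi(\mathbf s,e)&=\operatorname{avg}_c\Xi^c(s^c,e),\qquad\Xi^c=\alpha\Gamma^c_{0:H}v_0^c,\\
\bar M_t&=\alpha\operatorname{avg}_c\sum_{h<H}\Gamma^c_{h+1:H}M^c_{h+1},\qquad
\bar p_t=\alpha\eta\operatorname{avg}_c\sum_{h<H}\Gamma^c_{h+1:H}p_h^c .
\end{aligned}
$$

**Lemma 5.1.** *Assume A1–A5 and (S). For all $e\in\mathbb R^d$ and $t\ge0$:*

- *(i) $\|\Phi(e)\|^2\le(1-0.9\rho)\|e\|^2+C\rho\mathcal B^2$ and $\|\Phi(e)-e\|\lesssim\ell(\|e\|+\mathcal B)$.*
- *(ii) $\Xi^c(s,e)$ is affine in $e$, $\mu_c$-centered in $s$, and bounded by $5\lambda_HK(e)$.*
- *(iii) $\mathbb E_t\bar M_t=0$ and $\mathbb E_t\|\bar M_t\|^2\lesssim\lambda_H\ell K(e_t)^2/N$.*
- *(iv) $\mathbb E_t\|\bar p_t\|^2\le\rho^2\|e_t\|^2/25$.*

**Convergence rate.** Bounding $\Xi$ separately in each round produces the last term of (1). However, $\Xi$ is a centered function of a mixing chain, so its contributions nearly cancel across rounds. This gives our main result.

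**Theorem 5.2.** *Assume A1–A5 and (S). For all $N,H\ge1$, all $T\ge0$ and any initial states,*
$$
\boxed{\ \mathbb E\|\theta_T-\theta_\star\|^2\lesssim\Big(1-\frac\rho7\Big)^T\Big(\|\theta_0-\theta_\star\|^2+\frac{\lambda^2\sigma^2}{a^2}\Big)+\mathcal V+\mathcal B^2 .\ }
$$
*For FedSARSA, (S) reduces to $\eta\tau\le c_0a$, and $\mathcal V+\mathcal B^2$ equals (2).*

Lemma 5.1 and Theorem 5.2 are proved in Appendix D.

The theorem implies (1) without its last term. Under the assumptions of MBM, Proposition 3.1 gives A5 with $\sigma\le G$. Moreover $\eta aH\le1/5$, so $\rho\ge0.9\eta aH$ and $\rho/7\ge\eta aH/8$. If $\eta\tau\le c_0a$, each of our terms is then dominated by one of the first four terms of (1). If $\eta\tau>c_0a$, the fourth term of (1) is already $\gtrsim\operatorname{diam}(\mathcal W)^2$.

For $H=1$ we have $\mathcal B=0$, so the long-run error bound decreases as $1/N$ for every $N$. The Markovian limit on the speed-up thus comes from the local steps.

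**Corollary 5.3.** *Assume A1–A4. Suppose that, for some $L\in[1/2,\infty]$, (3) and A5 hold whenever $\eta\le1$ and $\eta(H-1)\le L$. Let $\epsilon>0$ and $\mathsf L=\log(2+(\|e_0\|+\sigma)/\epsilon)$. An error $\mathbb E\|e_T\|^2\lesssim\epsilon^2$ is reached in each of the following ways.*

*(a) By FedSARSA, with*
$$
T\lesssim\Big(1+\frac1{aL}+\frac{\zeta\min(\sqrt a,\zeta_A)}{a^2\epsilon}\Big)\mathsf L,\qquad
TH\lesssim\Big(\frac{\tau}{a^2}+\frac{\tau\sigma^2}{Na^2\epsilon^2}+\frac{\sigma(1+\tau\sqrt a)}{a^2\epsilon}\Big)\mathsf L .
$$
*(b) With a server step size $\alpha\ge1$, at any level of heterogeneity, with*
$$
T\lesssim\frac{\mathsf L}{a},\qquad TH\lesssim\Big(\frac{\tau}{a^2}+\frac{\tau\sigma^2}{Na^2\epsilon^2}\Big)\mathsf L .
$$

The assumptions of MBM allow $L=1/2$. They allow $L=\infty$ when the local solutions lie in the ball of radius $C_{\rm proj}$. In that case, agents with identical transition kernels need only $O(\mathsf L)$ rounds, with no factor $1/a$, even if their rewards differ. In (b) the local moves are small, so the method is close to minibatch SARSA.

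## 6 Lower Bounds

Our hard instances have $d\le2$, one action, $\beta=0$ and $\mathcal W=\mathbb R^d$. In this section $\alpha=1$, the number $N$ is even, and $a_0>0$ is a small universal constant.

**Theorem 6.1.** *Let $a\le a_0$, $\tau\ge1$, $0<\zeta\le\sigma\le1$ and $\zeta_A>0$. Suppose that $\eta\tau\le c_0a$ and $\eta H\le1$. There is an instance satisfying A1–A5 and (3) with these parameters such that*
$$
\liminf_{T\to\infty}\mathbb E\|\theta_T-\theta_\star\|^2\gtrsim\mathcal V+\mathcal B^2 .
$$

**Theorem 6.2.** *Let $a\le a_0$, $0<\zeta\le1$, $\zeta_A>0$ and $\chi=\zeta\min(\sqrt a,\zeta_A)/(1280a)$. There is an instance with these parameters, $\tau=1$ and $\|e_0\|=\chi$, on which every deterministic schedule $\eta_t\in(0,1]$, $H_t\ge2$ satisfies*
$$
\mathbb E\|\theta_T-\theta_\star\|^2\ge\chi^2/(1+2aT)^2 .
$$
*Reaching an error $\epsilon^2$ with $\epsilon\le\chi/2$ therefore takes $T\gtrsim\zeta\min(\sqrt a,\zeta_A)/(a^2\epsilon)$ rounds.*

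For small $\epsilon$, this matches Corollary 5.3(a) up to the factor $\mathsf L$. Both theorems are proved in Appendix E.

Some of the instances use $\gamma=0$. For fixed $T$, the iterates stay in a deterministic ball and the error is continuous in $\gamma$. At any fixed horizon one can thus take $\mathcal W$ compact and $\gamma>0$, with an arbitrarily small change in the error and the parameters.

## 7 Conclusion and Discussion

The worst-case long-run error of FedSARSA has order (2) for $\eta\tau\lesssim a$ and $\eta H\le1$. Continuing trajectories cause no error floor, and the terms that do not decrease with $N$ all come from local training. Plain averaging with local steps needs order $1/\epsilon$ rounds, while a server step size needs only logarithmically many.

Three limitations remain. Like MBM, we need a small policy sharpness $\beta$. For $\eta H>1$ we do not claim that the upper bound is tight. Finally, the lower bounds concern FedSARSA itself and do not apply to all federated algorithms.

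---

## A Technical Results on Markov Chains

We drop the agent index when there is no ambiguity. Let $\operatorname{osc}f=\sup_{s,s'}\|f(s)-f(s')\|$, so that $\|\varrho f-\varrho'f\|\le\|\varrho-\varrho'\|_{\rm TV}\operatorname{osc}f$ for any two laws. By A4, $\operatorname{osc}(P^jf)\le\delta_j\operatorname{osc}f$, and $\|P^jf\|_\infty\le2\delta_j\|f\|_\infty$ for centered $f$. Also $\sum_j\delta_j=4\tau/3$ and $\delta_{i+j}\le\delta_i\delta_j$.

Put $\delta'_i=\delta_{\max(i-1,0)}$. For $\eta\tau\le1/6$,
$$
\sum_{i<H}\delta'_i\le\tfrac73\tau_H,\qquad\sum_{i<H}\sqrt{\delta'_i}\le3\tau_H,\qquad\sum_{i<H}\big(\exp(3\eta(i+1))-1\big)\delta'_i\lesssim\eta\tau_H^2. \tag{5}
$$
The last bound holds because the $i$-th summand is $\lesssim\eta(i+1)\exp(-i/(2\tau))$.

**Lemma A.1.** *We have $\|\pi_\theta(\cdot|s)-\pi_{\theta_\star}(\cdot|s)\|_{\rm TV}\le\frac\beta2\|\theta-\theta_\star\|$. For bounded $f$,*
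$$
\|(P_\theta^H-P^H)f\|_\infty\le\frac\beta2\|\theta-\theta_\star\|\sum_{j<H}\operatorname{osc}(P^jf).
$$

*Proof.* The derivative of $\pi_\theta(\cdot|s)$ in a direction $u$ has $\ell^1$-norm $\beta\,\mathbb E_{\pi_\theta}|\phi^\top u-\mathbb E_{\pi_\theta}\phi^\top u|\le\beta\|u\|$. This gives the first bound. The second follows from $P_\theta^H-P^H=\sum_{j<H}P_\theta^{H-1-j}(P_\theta-P)P^j$. ∎

Let $\mathbb E^\star$ denote expectation for a round played with the policy $\pi_{\theta_\star}$.

**Lemma A.2.** *Under $\pi_{\theta_\star}$ and for $j\ge h$, the law of $Z_j$ given $\omega_h$ is within TV distance $\delta'_{j-h}$ of $\nu$. If $\omega_h$ has its stationary law, then*
$$
\mathbb E\big\|\mathbb E^\star[f(Z_j)|\omega_h]-\nu f\big\|^2\le4\delta'_{j-h}\,\nu(\|f\|^2).
$$

*Proof.* The TV bound is trivial for $j=h$. For $j>h$, the variable $Z_j$ is generated from the state at time $j$, which is $j-h-1$ steps of $P$ after the state at time $h+1$. So A4 applies.

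Call the conditional law $\varrho_\omega$. By Cauchy–Schwarz, $\|\varrho_\omega f-\nu f\|^2\le2\delta'_{j-h}(\varrho_\omega+\nu)(\|f\|^2)$. The stationary average of $\varrho_\omega$ is $\nu$, which gives the second bound. ∎

The next lemma controls the dependence between agents that the shared policy creates. Let $X_t=\mathbb E\|e_t\|^2$. Let $\Lambda_t\le1$ be the supremum of $\mathbb E\|\operatorname{avg}_cf^c(S_t^c)\|^2$ over deterministic, $\mu_c$-centered, $\mathbb R^d$-valued functions with $\|f^c\|_\infty\le1$.

**Lemma A.3.** *Under A1–A5,*
$$
\sigma^2\Lambda_t\lesssim\frac{\sigma^2}N+\sigma^2\delta_{tH}+a^2\frac{\tau_H}{\tau}\sum_{j<t}\delta_{(t-1-j)H}X_j .
$$

*Proof.* For one agent, let $f_j=P^{(t-j)H}f$. Then
$$
f(S_t)=f_0(S_0)+\sum_{j<t}\big(f_{j+1}(S_{j+1})-P^H_{\theta_j}f_{j+1}(S_j)\big)+\sum_{j<t}(P^H_{\theta_j}-P^H)f_{j+1}(S_j).
$$
The first term has norm at most $\min(1,2\delta_{tH})$.

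By Lemma A.1, the last sum has norm at most $\beta\sum_{j<t}w_{t-1-j}\|e_j\|$, where $w_n=\sum_{i<H}\delta_{nH+i}$. We have $w_n\le\frac43\tau_H\delta_{nH}$ and $\sum_nw_n=\frac43\tau$. By A5, this sum therefore has norm at most $1$. By Cauchy–Schwarz, its second moment is $\lesssim\beta^2\tau\tau_H\sum_j\delta_{(t-1-j)H}X_j$, and A5 gives $\beta\tau\sigma\le a$.

The middle sum is then bounded by $3$. Its summands are martingale increments, and those of different agents are conditionally independent. The middle sums of different agents are thus orthogonal, and their average has second moment at most $9/N$. ∎

## B Technical Lemmas

Since $\ell=\alpha\eta\sum_{h<H}(1-\eta a)^h$, condition (S) gives
$$
\rho\le\frac{\tau_H}{\tau}\le1,\qquad\lambda_H\le\min(\lambda,1.01\ell),\qquad\lambda\ell\le c_0\rho,\qquad\alpha\eta\sum_{h<H}q^h\le\frac{\ell}{0.9}. \tag{6}
$$

**Lemma B.1.** *For $z=(\xi,\xi')$, let $k_u(z)=\phi(\xi')\big(\gamma\phi(\xi)-\phi(\xi')\big)^\top u$. Then $\nu k_u=A_c^\top u$, and*
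$$
\max\big(\|A_cu\|^2,\ \|A_c^\top u\|^2,\ \nu(\|k_u\|^2)\big)\le2\mathcal E_c(u).
$$
*Consequently $\|I+\eta A_c\|\le1-\eta(1-\eta)a$ for $\eta\le1$. Moreover $\|f\|/\sqrt2\le\|f\|_*\le\|f\|/\sqrt a$ and $\|A_cw\|_*\le\sqrt2\|w\|$.*

*Proof.* Under $\nu$, the pairs $\xi$ and $\xi'$ have the same law. Let $Q=\phi(\xi)^\top u$ and $Q'=\phi(\xi')^\top u$. Then $\mathcal E_c(u)=\mathbb EQ^2-\gamma\mathbb EQQ'$, and
$$
\mathbb E(\gamma Q'-Q)^2=\mathbb E(\gamma Q-Q')^2=(1+\gamma^2)\mathbb EQ^2-2\gamma\mathbb EQQ'\le2\mathcal E_c(u).
$$
We have $A_cu=\mathbb E[\phi(\xi)(\gamma Q'-Q)]$ and
$$
\mathbf A(z)^\top u=\phi(\xi')Q'-\phi(\xi)Q+k_u(z). \tag{7}
$$
The first two terms on the right of (7) cancel in expectation. This proves the first two assertions.

Next, $\|(I+\eta A_c)u\|^2\le\|u\|^2-2\eta(1-\eta)\mathcal E_c(u)$. The dual-norm bounds follow from $a\|u\|^2\le\mathcal E_c(u)\le2\|u\|^2$ and the bound on $\|A_c^\top u\|$. ∎

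**Lemma B.2.** *Assume (S). Let $w_0=e$ and $w_{h+1}=w_h+\eta(A_cw_h+f_h)$. Then*
$$
\|w_{h+1}\|^2\le(1-\eta a)\|w_h\|^2+3\eta\|f_h\|_*^2. \tag{8}
$$
*If $\|f_h\|_*\le F$ for $h<H$, then $\tilde w=e+\alpha(w_H-e)$ satisfies*
$$
\|\tilde w\|^2\le(1-\rho)\|e\|^2+6\ell F^2,\qquad\|\tilde w-e\|\lesssim\ell(\|e\|+F).
$$

*Proof.* Write $\mathcal E=\mathcal E_c(w_h)$. By Lemma B.1 and Young's inequality,
$$
\|w_{h+1}\|^2\le\|w_h\|^2-2\eta\mathcal E+\eta\big(\mathcal E/2+2\|f_h\|_*^2\big)+4\eta^2\big(\mathcal E+\|f_h\|_*^2\big).
$$
Since $\eta\le1/8$, this gives (8). For $\alpha=1$, iterating (8) bounds $\|\tilde w\|^2$. For any $\alpha$, the bound on $\|\tilde w-e\|$ follows from (6) and the identity
$$
w_h-e=\eta\sum_{j<h}(I+\eta A_c)^{h-1-j}(A_ce+f_j).
$$

It remains to bound $\|\tilde w\|^2$ when $\varsigma:=\alpha\eta H\le1/24$. Now write $\mathcal E=\mathcal E_c(e)$. The identity above gives $\|w_h-e\|\le\sqrt2\eta H(\sqrt{\mathcal E}+F)$. Since $\tilde w-e=\alpha\eta\sum_{h<H}(A_ce+A_c(w_h-e)+f_h)$ and $\eta H\le\varsigma$,
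$$
\|\tilde w\|^2\le\|e\|^2+\varsigma\big[-2\mathcal E+2\sqrt{\mathcal E}F+6\varsigma(\sqrt{\mathcal E}+F)^2\big]\le\|e\|^2+\varsigma(-\mathcal E+3F^2).
$$
We conclude using $\ell\le\varsigma\le2\ell$. ∎

**Proof of Proposition 3.1.** Let $\sigma_\star=1+C_AC_{\rm proj}$, which bounds $\|\mathbf A(z)\theta_\star+\mathbf b^c(z)\|$. If $\eta(H-1)\le1/2$, Lemma B.1 gives $\|\Delta_h^c\|\le\sigma_\star/2$ for $h<H$, so $\sigma=2\sigma_\star$ is valid.

If $\|\vartheta_c\|\le C_{\rm proj}$, then $\theta_\star+\Delta_h^c=\vartheta_c+(I+\eta A_c)^h(\theta_\star-\vartheta_c)$ has norm at most $3C_{\rm proj}$. So $\sigma=1+3C_AC_{\rm proj}$ is valid for all $H$.

In both cases $\sigma\le G$ and $R+2\sigma\le2G$, which gives A5 when $|\mathcal A|\ge2$. When $|\mathcal A|=1$, the policy does not depend on $\beta$ and we set $\beta=0$. ∎

## C Proofs for Single-Agent SARSA: Claim 1 and Lemma 4.1

**Construction.** Set $v_H=0$ and proceed backwards. Given $v_{h+1}$, let $V_{h+1}(\omega)$ be its linear part in $x$. For $z=(\xi,\xi')$, define
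$$
F_h(z,x)=\big(I+V_{h+1}(\xi')\big)\big(\mathbf A(z)x+\varepsilon_h(z)\big).
$$
Its $\nu$-mean is $\bar F_h(x)=(A_c+E_h)x+m_h$, where
$$
E_h=\mathbb E_\nu[V_{h+1}(\xi')\mathbf A(z)],\qquad m_h=\mathbb E_\nu[V_{h+1}(\xi')\varepsilon_h(z)].
$$
Put $\Gamma_h=I+\eta(A_c+E_h)$ and
$$
v_h(\omega,x)=\Gamma_h^{-1}\,\mathbb E^\star\big[\eta F_h(Z_h,x)-\eta\bar F_h(x)+v_{h+1}(\omega_{h+1},x)\,\big|\,\omega_h=\omega\big]. \tag{9}
$$
By the Markov property, this unrolls to
$$
v_h(\omega,x)=\eta\sum_{j=h}^{H-1}\Gamma_h^{-1}\cdots\Gamma_j^{-1}\big(\mathbb E^\star[F_j(Z_j,x)|\omega_h=\omega]-\bar F_j(x)\big). \tag{10}
$$

**Proof of (a) and (b).** Suppose the bound in (b) holds at all indices above $h$. For $j\ge h$, letting $\|x\|\to\infty$ gives $\|V_{j+1}\|\le10\eta\tau_H\le0.01$. Hence
$$
\|E_j\|\le20\eta\tau_H,\qquad\|m_j\|\le20\eta\tau_H\sigma,\qquad\|F_j(z,x)\|\le1.01K(x).
$$
In particular $\Gamma_j$ is invertible, and $\|\Gamma_h^{-1}\cdots\Gamma_j^{-1}-I\|\le\exp(3\eta(j-h+1))-1$. By (10), Lemma A.2 and (5),
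$$
\|v_h(\omega,x)\|\le2.02\,\eta K(x)\big(\tfrac73\tau_H+C\eta\tau_H^2\big)\le5\eta\tau_HK(x).
$$
This closes the induction. Formula (10) shows that $v_0$ is centered. Lemma B.1 gives $\|\Gamma_h\|\le1-\eta a(1-\eta-20c_0)\le q$.

The same estimates, applied to the linear part of (10), give
$$
\|V_h-\eta\hat A_h\|_\infty\lesssim\eta^2\tau_H^2,\qquad\hat A_h(\omega):=\sum_{j=h}^{H-1}\big(\mathbb E^\star[\mathbf A(Z_j)|\omega_h=\omega]-A_c\big). \tag{11}
$$

**Proof of Claim 1.** Since $v_{h+1}$ is affine in $x$,
$$
y_{h+1}=x_h+\eta F_h(Z_h,x_h)+v_{h+1}(\omega_{h+1},x_h).
$$
Suppose $Z_h$ were drawn under $\pi_{\theta_\star}$. By (9), the mean of $y_{h+1}$ given the past would then be
$$
x_h+\eta\bar F_h(x_h)+\Gamma_hv_h(\omega_h,x_h)=\Gamma_hy_h+\eta m_h .
$$
Let $\eta p_h$ be the true conditional mean minus this value. Let $M_{h+1}$ be $y_{h+1}$ minus its true conditional mean. This proves (4), and unrolling with $y_H=x_H$ gives the expansion. ∎

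At most two actions are drawn to generate $Z_h$ from $\omega_h$. By Lemma A.1, the two conditional laws of $Z_h$ are within TV distance $\beta\|e\|$. Since $\|y_{h+1}-x_h\|\le6.01\eta\tau K(x_h)$,
$$
\|p_h\|\le13\beta\tau\|e\|K(x_h). \tag{12}
$$

**Proof of (c).** The Euclidean bound was obtained above, and $m_{H-1}=0$ settles the case $H=1$.

Apply (7) to each term of $\hat A_{h+1}^\top u$. The first two terms of (7) telescope to a vector of norm at most $2\|u\|$. What remains is $\sum_{j=h+1}^{H-1}(\mathbb E^\star[k_u(Z_j)|\omega_{h+1}]-\nu k_u)$. By Lemma A.2, Lemma B.1 and (5), under the stationary law,
$$
\|\hat A_{h+1}^\top u\|_{L^2}\le2\|u\|+6\tau_H\sqrt{2\mathcal E_c(u)} .
$$
Together with (11), this gives
$$
|\langle u,m_h\rangle|\le2\sigma\,\mathbb E_\nu\|V_{h+1}(\xi')^\top u\|\lesssim\eta\sigma\Big(\tau_H+\frac{1+\eta\tau_H^2}{\sqrt a}\Big)\sqrt{\mathcal E_c(u)} .
$$
The bound follows because $\eta\tau_H\le\sqrt a$.

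**Proof of (d).** Let $|\cdot|$ be the $L^2$ norm under $\mathbb E_t$. We show by induction that $|K(x_j)|\le1.1K(e)$. This is clear for $j=0$. Assume it for all $j<h$, where $1\le h\le H$.

Since $K(e)\le R+2\sigma$, (12) and A5 give $|p_j|\le0.18a\|e\|$ for $j<h$. Also $|x_{j+1}-x_j|\le1.1\eta K(e)$ for $j<h$. It follows that $|K(x_h)|\le2K(e)$, and $|y_j-x_j|\le10\eta\tau_HK(e)$ for $j\le h$.

For $i<i'\le h$ with $i'-i\le\tau_H$, equation (4) gives
$$
\sum_{j=i}^{i'-1}M_{j+1}=y_{i'}-y_i-\eta\sum_{j=i}^{i'-1}\big((A_c+E_j)y_j+m_j+p_j\big).
$$
The right side has $L^2$ norm $\lesssim\eta\tau_HK(e)$. By orthogonality, $\sum_{j=i}^{i'-1}|M_{j+1}|^2\lesssim\eta^2\tau_H^2K(e)^2$.

Cut $\{0,\dots,h-1\}$ into such blocks, starting from the end. Since $q^{\tau}\ge1/2$,
$$
\sum_{j<h}q^{2(h-1-j)}|M_{j+1}|^2\lesssim\eta^2\tau_H^2K(e)^2\sum_{n\ge0:\,n\tau_H<h}q^{n\tau_H}\lesssim\eta^2\tau_HK(e)^2\sum_{j<H}q^j. \tag{13}
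$$
The right side is $\lesssim(\eta\tau/a)K(e)^2$. Unrolling (4) up to time $h$ therefore yields
$$
|x_h|\le q^h\|e\|+\frac{1-q^h}{5}\|e\|+C\Big(\eta\tau+\frac{\eta\tau}a+\sqrt{\frac{\eta\tau}{a}}\Big)K(e)\le\|e\|+C\sqrt{c_0}\,K(e).
$$
For small $c_0$ this gives $|K(x_h)|\le1.1K(e)$ and closes the induction. The bound on $p_h$ has been proved along the way, and (13) with $h=H$ gives the martingale bound. ∎

## D Proofs for Federated SARSA

### D.1 Proof of Lemma 5.1

Parts (ii)–(iv) follow from Lemma 4.1 and (6). Part (iii) also uses the conditional independence of the agents, and (iv) uses Minkowski's inequality. It remains to prove (i). Fix an agent $c$.

**Markovian bias.** Let $n_0=e$ and $n_{h+1}=\Gamma_hn_h+\eta m_h$. By Lemma 4.1,
$$
\|E_hn_h+m_h\|_*^2\le800c_0^2a\|n_h\|^2+Ca\mathcal B^2 .
$$
Then (8) gives $\|n_{h+1}\|^2\le(1-\eta a/2)\|n_h\|^2+C\eta a\mathcal B^2$. Hence $\|n_h\|^2\le\|e\|^2+C\mathcal B^2$.

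**Heterogeneity.** Let $A_0=\bar A$ if $\zeta_A^2\le a$, and $A_0=0$ otherwise. Define $o^c_h=\eta\sum_{j<h}(I+\eta A_0)^jg_c$. Then $\operatorname{avg}_co_h^c=0$ and $\|o^c_h\|\le\eta h\zeta$. In both cases Lemma B.1 gives, for $h<H$,
$$
\|(A_c-A_0)o^c_h\|_*^2\le2\eta^2(H-1)^2\zeta^2\min(1,\zeta_A^2/a)\le2a\mathcal B^2 .
$$

**Conclusion.** The sequence $w^c_h=n_h+\Delta^c_h-o^c_h$ satisfies the recursion of Lemma B.2 with
$$
f_h=E_hn_h+m_h+(A_c-A_0)o^c_h,\qquad\|f_h\|_*^2\lesssim c_0^2a\|e\|^2+a\mathcal B^2 .
$$
Moreover $\Phi(e)=\operatorname{avg}_c(e+\alpha(w_H^c-e))$. Lemma B.2, convexity and $\ell a=\rho$ give (i). ∎

### D.2 Proof of Theorem 5.2

**One round.** Let $J_t=\Xi(\mathbf S_t,e_t)+\bar M_t$. The projection is non-expansive, so Claim 2 and Young's inequality give
$$
\mathbb E_t\|e_{t+1}\|^2\le\Big(1+\frac\rho5\Big)\|\Phi(e_t)\|^2+\Big(2+\frac5\rho\Big)\mathbb E_t\|\bar p_t\|^2+2\langle\Phi(e_t),\Xi(\mathbf S_t,e_t)\rangle+2\mathbb E_t\|J_t\|^2 .
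$$
By Lemma 5.1 and $\rho\le1$,
$$
X_{t+1}\le(1-0.42\rho)X_t+C\rho\mathcal B^2+2\mathbb E\langle\Phi(e_t),\Xi(\mathbf S_t,e_t)\rangle+2\mathbb E\|J_t\|^2. \tag{14}
$$

**Cancellation across rounds.** Define
$$
\Psi^c(\cdot,e)=\sum_{n\ge0}P_c^{nH}\Xi^c(\cdot,e),\qquad\psi(\mathbf s,e)=\langle e,\operatorname{avg}_c\Psi^c(s^c,e)\rangle .
$$
The function $\Psi^c$ is centered and affine in $e$, and $\Xi^c=\Psi^c-P_c^H\Psi^c$. Since $\sum_n\delta_{nH}\lesssim\tau/\tau_H$, we have $\|\Psi^c(s,e)\|\lesssim\lambda K(e)$. Furthermore,
$$
\sum_{j<H}\operatorname{osc}(P_c^j\Psi^c(\cdot,e))\le\operatorname{osc}(\Xi^c(\cdot,e))\sum_{i\ge0}\delta_i\le\tfrac{40}3\tau\lambda_HK(e).
$$
Lemma A.1, A5 and (6) then give $\|(P^H_{c,\theta_t}-P^H_c)\Psi^c(\cdot,e_t)\|_\infty\le0.085\rho\|e_t\|$. Hence
$$
\langle e_t,\Xi(\mathbf S_t,e_t)\rangle\le\psi(\mathbf S_t,e_t)-\mathbb E_t\psi(\mathbf S_{t+1},e_t)+0.085\rho\|e_t\|^2. \tag{15}
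$$

**Remainders.** Now let $|\cdot|$ be the unconditional $L^2$ norm. Set
$$
Y_t^2=X_t+\mathcal B^2,\qquad\bar\Lambda_t=\sigma^2(\Lambda_t+\Lambda_{t+1}),\qquad\Omega_t=\ell Y_t^2+\ell\sigma^2/N+\lambda_H\bar\Lambda_t .
$$
Splitting $\Xi$ into its linear and constant parts gives $|\Xi(\mathbf S_t,e_t)|\lesssim\lambda_H(Y_t+\bar\Lambda_t^{1/2})$. By Lemma 5.1, (6) and non-expansiveness,
$$
|J_t|^2\lesssim\lambda_H\Omega_t,\qquad|e_{t+1}-e_t|\lesssim\ell Y_t+|J_t|,\qquad|e_{t+1}|\lesssim Y_t+|J_t| .
$$
Split $\Psi^c$ in the same way and apply Cauchy–Schwarz. The two quantities
$$
\mathbb E\langle\Phi(e_t)-e_t,\Xi(\mathbf S_t,e_t)\rangle\qquad\text{and}\qquad\mathbb E\big[\psi(\mathbf S_{t+1},e_{t+1})-\psi(\mathbf S_{t+1},e_t)\big]
$$
are then bounded in absolute value by
$$
C\lambda(\ell Y_t+|J_t|)(Y_t+|J_t|+\bar\Lambda_t^{1/2})\lesssim\lambda\Omega_t+\lambda\ell Y_t\bar\Lambda_t^{1/2}. \tag{16}
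$$
For the last step, note that $\lambda_H\lesssim\min(\ell,1/\ell)$ by (6). So each of $\ell Y_t^2$, $Y_t|J_t|$, $\ell Y_t|J_t|$, $|J_t|^2$ and $|J_t|\bar\Lambda_t^{1/2}$ is $\lesssim\Omega_t$.

**Lyapunov recursion.** Let $U_t=X_t+2\mathbb E\psi(\mathbf S_t,e_t)$. Then
$$
|U_t-X_t|\le C\lambda\big(X_t+\sigma\sqrt{X_t\Lambda_t}\big)\le X_t/10+C\lambda^2\sigma^2\Lambda_t. \tag{17}
$$
Combining (14)–(16) gives
$$
U_{t+1}\le U_t-\frac\rho4X_t+C\big(\rho\mathcal B^2+\lambda\Omega_t+\lambda\ell Y_t\bar\Lambda_t^{1/2}\big).
$$
The last two terms satisfy
$$
\lambda\Omega_t\le c_0\rho Y_t^2+\rho\mathcal V+\lambda\lambda_H\bar\Lambda_t,\qquad C\lambda\ell Y_t\bar\Lambda_t^{1/2}\le\frac{\rho}{40}Y_t^2+C'\frac{\rho\lambda^2}{a^2}\bar\Lambda_t .
$$
For small $c_0$, the coefficient of $X_t$ is therefore at most $-\rho/5$. Put $\bar q=1-\rho/7$ and $\kappa=\lambda\lambda_H+\rho\lambda^2/a^2$. Using (17) and $1/5-1.1/7\ge1/25$, we obtain
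$$
U_{t+1}\le\bar qU_t-\frac\rho{25}X_t+C\rho(\mathcal B^2+\mathcal V)+C\kappa\bar\Lambda_t. \tag{18}
$$
By (6), $\kappa\lesssim\rho\lambda/a\le c_0\rho$ and $\kappa\tau/\tau_H\lesssim\lambda^2/a^2$.

**Final bound.** Let $\Sigma_T=\sum_{t<T}\bar q^{\,T-1-t}X_t$. Since $\bar q^{-1}\le\exp(\rho/6)$ and $\rho\le H/\tau$, we have $\delta_{nH}\bar q^{-n}\le4\exp(-nH/\tau)$. The sum of this over $n$ is $\lesssim\tau/\tau_H$. Lemma A.3 thus gives
$$
\begin{aligned}
\sigma^2\sum_{t\le T}\bar q^{\,T-t}\Lambda_t&\lesssim\frac{\sigma^2}{N\rho}+\bar q^{\,T}\sigma^2\frac\tau{\tau_H}+a^2\Sigma_T,\\
\sigma^2\Lambda_T&\lesssim\frac{\sigma^2}N+\bar q^{\,T}\sigma^2+a^2\frac{\tau_H}\tau\Sigma_T .
\end{aligned}
$$
Unroll (18), apply (17) at times $0$ and $T$, and insert these two bounds. Since $\lambda^2\tau_H/\tau\le\kappa$ and $\lambda^2\sigma^2/N\lesssim\mathcal V$,
$$
0.9X_T+\frac\rho{25}\Sigma_T\le C\bar q^{\,T}\Big(X_0+\frac{\lambda^2\sigma^2}{a^2}\Big)+C(\mathcal B^2+\mathcal V)+Cc_0\rho\,\Sigma_T .
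$$
For small $c_0$, the left side absorbs the last term. ∎

### D.3 Proof of Corollary 5.3

Take $T=\lceil14\mathsf L/\rho\rceil$, which makes the transient term at most $\epsilon^2$.

For (a), choose
$$
\eta=\min\Big(\frac{c_0a}\tau,\frac{Na\epsilon^2}{\tau\sigma^2},\frac{a\epsilon}{\sigma(1+\tau\sqrt a)}\Big),\qquad L'=\min\Big(L,\frac1a,\frac{a\epsilon}{\zeta\min(\sqrt a,\zeta_A)}\Big),
$$
and $H=1+\lfloor L'/\eta\rfloor$. Then $\eta(H-1)\le L'\le\eta H\le2/a$. It follows that $\mathcal V+\mathcal B^2\lesssim\epsilon^2$ and $\rho\gtrsim\eta aH\ge aL'$. Hence $T\lesssim\mathsf L/(aL')$ and $TH\lesssim\mathsf L/(\eta a)$.

For (b), choose $H=\lceil\tau/(c_0a)+\tau\sigma^2/(Na\epsilon^2)\rceil$ and $\eta=1/(24\alpha H)$. For every $\alpha\ge1$, (S) holds, $\mathcal V\le\epsilon^2$ and $\rho\ge a/48$. Since $\mathcal B$ is proportional to $1/\alpha$, a large enough $\alpha$ gives $\mathcal B\le\epsilon$. ∎

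## E Proofs of the Lower Bounds

In all instances, the agents start independently from their stationary laws. A *lazy chain* with law $\mu$ stays in place with probability $\varpi=4^{-1/\tau}$ and otherwise redraws its state from $\mu$. It satisfies A4.

For each term of $\mathcal V+\mathcal B^2$ we give an instance. Theorem 6.1 follows by taking the worst of the four instances.

### E.1 Variance

All agents use the lazy uniform chain on $\{0,1\}$, with $\phi=1$, $r(s)=\sigma s$ and $\gamma=1-a$. The update is $\theta\mapsto\hat q\theta+\eta\sigma s$ with $\hat q=1-\eta a$, and it commutes with averaging. Therefore
$$
\operatorname{Var}(\theta_T)\to\frac{\eta^2\sigma^2}{4N}\sum_{i,j\ge0}\hat q^{\,i+j}\varpi^{|i-j|}=\frac{\eta^2\sigma^2}{4N(1-\hat q^2)}\cdot\frac{1+\hat q\varpi}{1-\hat q\varpi}\gtrsim\mathcal V,
$$
because $1-\hat q\varpi\le\eta a+(\log4)/\tau\lesssim1/\tau$.

### E.2 Markovian bias

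Let $H\ge2$ and let the agents be identical. Then $\Delta_h^c=0$ and $\varepsilon_h=\varepsilon:=\mathbf A\theta_\star+\mathbf b$.

**Reduction to a fixed point.** Letting $\|e\|\to\infty$ in Lemma 5.1(i) shows that the linear part of $\Phi$ satisfies (i) with $\mathcal B=0$. So $\Phi$ has a unique fixed point $e_\infty$. Applying (i) with $\zeta=0$ gives $\|e_\infty\|\lesssim\sigma$.

There is no projection, so $e_t-e_\infty$ obeys Claim 2 with $\Phi$ replaced by its linear part and $\Xi(\mathbf s,\cdot)$ replaced by $\Xi(\mathbf s,e_\infty+\cdot)$. Properties (i)–(iv) hold with $\mathcal B=0$ and with $\sigma+\|e_\infty\|$ in place of $\sigma$. Section D.2 uses only these properties, A4 and A5. It therefore gives $\limsup_T\mathbb E\|e_T-e_\infty\|^2\lesssim\mathcal V$, and so
$$
\liminf_T(\mathbb E\|e_T\|^2)^{1/2}\ge\|e_\infty\|-C\sqrt{\mathcal V}.
$$
Either this instance or that of E.1 thus has limiting error $\gtrsim\|e_\infty\|^2$. It suffices to bound $\|e_\infty\|$ from below.

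Let $u$ be a unit vector with $\|A_c^\top u\|\le4a$. Then $\|\Gamma_h^\top u-u\|\le5\eta a$. The $\Gamma_h$ are contractions, so $\|\Gamma_{h:H}^\top u-u\|\le5\eta Ha$.

Put $c_i=\mathbb E\langle u,\mathbf A(Z_i)\varepsilon(Z_0)\rangle$ at stationarity. By (11),
$$
\langle u,m_h\rangle=\eta\sum_{i=1}^{H-1-h}c_i+O(\eta^2\tau_H^2\sigma).
$$
Take the inner product of $(I-\Gamma_{0:H})e_\infty=\eta\sum_h\Gamma_{h+1:H}m_h$ with $u$. Using $\|m_h\|\le20\eta\tau_H\sigma$, $\eta H\le1$ and $\eta\tau_H\le a$, we get
$$
\|e_\infty\|\ge\frac{\eta}{5aH}\Big|\sum_{i=1}^{H-1}(H-i)c_i\Big|-C\eta\tau_H\sigma. \tag{19}
$$

**The term $\eta^2\sigma^2\tau_H^2/a$.** Take $\gamma=0$ and the lazy chain on $\{-1,0,1\}$ with law $(\frac14,\frac12,\frac14)$. Let $\phi(s)=(s/2,\sqrt a)$ and $r(s)=\sigma|s|$. Then $A_c=-\operatorname{diag}(1/8,a)$ and $\varepsilon=\sigma(|s|-\frac12)\phi(s)$. For $u=(0,1)$,
$$
c_i=-\varpi^i\sqrt a\,\sigma\,\mathbb E\big[(s^2/4+a)(|s|-\tfrac12)\big]=-\varpi^i\sqrt a\,\sigma/16 .
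$$
Keeping the indices $i\le\min(\tau,\lfloor H/2\rfloor)$ shows that $\sum_i(H-i)\varpi^i\gtrsim H\tau_H$. For $a\le a_0$, (19) gives $\|e_\infty\|\gtrsim\eta\sigma\tau_H/\sqrt a$.

**The term $\eta^2\sigma^2/a^2$.** Take independent uniform states in $\{0,1\}$, with $\phi(s)=(1,s)/\sqrt2$, $r(s)=\sigma s$ and $\gamma=1-4a$. For $a\le1/12$,
$$
\mathcal E_c(u)=u_2^2/8+2a(u_1+u_2/2)^2\ge a\|u\|^2 .
$$
The features represent the value function exactly, so $\varepsilon(s,s')=\gamma\sigma(s'-\frac12)\phi(s)$.

The vector $u=(1,0)$ satisfies $\|A_c^\top u\|\le4a$. By independence $c_i=0$ for $i\ge2$, while
$$
c_1=-\frac{\gamma\sigma}{\sqrt2}\,\mathbb E\big[\phi(s')^\top\phi(s)(s'-\tfrac12)\big]=-\frac{\gamma\sigma}{16\sqrt2}.
$$
This chain satisfies A4 with $\tau=1$, so we may apply (19) with $\tau_H=1$. For $a\le a_0$ it gives $\|e_\infty\|\gtrsim\eta\sigma/a$.

### E.3 Heterogeneity bias

Let $a\le1/32$, $\gamma=0$ and $w=\min(\sqrt a,\zeta_A)$. On the states $\{+,-,0\}$, set
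$$
\phi(\pm)=(\pm\tfrac12,w),\qquad\phi(0)=(0,-2\sqrt a),\qquad r(\pm)=\frac\zeta2,\qquad r(0)=\frac{\zeta w}{4\sqrt a}.
$$
Half of the agents draw independent uniform states from $\{+,0\}$, and the other half from $\{-,0\}$. Then
$$
-A_\pm=\begin{pmatrix}1/8&\pm w/4\\\pm w/4&\varkappa\end{pmatrix},\qquad\varkappa=2a+\frac{w^2}2\le\frac{5a}2,\qquad b_\pm=(\pm\zeta/8,0),\qquad\theta_\star=0 .
$$
This matrix has determinant $a/4$ and trace at most $1/4$. Its eigenvalues thus satisfy $\kappa_1\in[1/8,1/4]$ and $\kappa_2\in[a,2a]$. So A1–A5 and the first two bounds of (3) hold. The third holds when $\eta H\le1$, since $\zeta/8+\zeta/2\le\sigma$.

Now take any $\eta\le1$ and any $H$, and let $f(x)=\eta\sum_{j<H}(1-\eta x)^j$. By symmetry, the average of the matrices $(I+\eta A_\pm)^H$ is diagonal. The samples are independent, so $z_t=-\mathbb E[\theta_{t,2}]$ obeys
$$
z_{t+1}=(1-\varrho)z_t+\varrho b, \tag{20}
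$$
where
$$
\varrho=1-\big[(I+\eta A_+)^H\big]_{22}\in(0,1),\qquad\varrho b=\frac{\zeta w}{32}\cdot\frac{f(\kappa_2)-f(\kappa_1)}{\kappa_1-\kappa_2}.
$$
By Jensen's inequality and $\varkappa\ge\kappa_2$,
$$
\varrho\le1-(1-\eta\varkappa)^H=\varkappa f(\varkappa)\le\tfrac52af(\kappa_2)\le\tfrac52a\eta H. \tag{21}
$$

Suppose first that $\eta(H-1)\le2$. For $j<H$ we have $(1-\eta\kappa_2)^j-(1-\eta\kappa_1)^j\ge j\eta/32$. Hence $1-f(\kappa_1)/f(\kappa_2)\ge\eta(H-1)/64$.

The ratio $f(\kappa_1)/f(\kappa_2)$ is a weighted mean of the first $H$ terms of a decreasing sequence, so it decreases with $H$. If $\eta(H-1)>2$, we may therefore compare with some $H'<H$ such that $\eta(H'-1)\in[1,2]$. With (21), we obtain for all $H$
$$
b\ge\chi\min\big(1,\eta(H-1)\big),\qquad\chi=\frac{\zeta w}{1280a}. \tag{22}
$$
For constant $\eta$ and $H$, we have $z_T\to b$ and $\mathbb E\|e_T\|^2\ge z_T^2$. This gives the heterogeneity term and completes the proof of Theorem 6.1. ∎

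### E.4 Proof of Theorem 6.2

Use the instance of E.3 with $\theta_0=(0,-\chi)$. Recursion (20) holds with coefficients $\varrho_t,b_t$ that depend on the round. Since $H_t\ge2$, (21) and (22) give $b_t\ge\chi\min(1,\varrho_t/(5a))$.

Suppose that $z_t\ge y$ for some $y\in(0,\chi]$. If $\varrho_t\ge5a$, then $z_{t+1}\ge y$. Otherwise,
$$
z_{t+1}\ge y-\varrho_ty+\frac{\chi\varrho_t^2}{5a}\ge y-\frac{5ay^2}{4\chi}\ge\frac{y}{1+2ay/\chi},
$$
where the last step uses $ay/\chi\le1/32$. By induction from $z_0=\chi$, we get $z_T\ge\chi/(1+2aT)$. Since $\mathbb E\|e_T\|^2\ge z_T^2$, the error bound follows. For $\epsilon\le\chi/2$, it forces $T\ge\chi/(4a\epsilon)$. ∎
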